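\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Phantom Hot Spots in Density Estimation on Irregular Spatial Domains:\\[4pt]
A Plate Obstacle Limit for Bivariate Penalized Splines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Maps of spatial events often contain districts in which nothing happens. This paper asks whether the penalized likelihood density estimator based on bivariate splines can place a hot spot in such a district. It can, and the hot spot persists almost surely as the sample grows. Let $\lambda_n$ be the penalty parameter. We prove that in the empty region $-(2\lambda_n)^{1/4}\log\hat f_n$ converges to the shape of an elastic plate above a flat obstacle, and that $(2\lambda_n)^{-3/4}\hat f_n$ converges to the contact force. When this force is nonzero, the estimate has a local maximum at a fixed distance from all observations, cut off from them by a zone of exponentially small density. The mass around the contact set has exact order $\lambda_n^{3/4}$. The height is $O(\lambda_n^{1/4})$, and this order is attained. Such phantom hot spots occur for a uniform density on a subregion of any polygon with a nonconvex outer boundary. They can occur in an empty ellipse, but not in an empty disc.

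\medskip
\noindent{\it Key words and phrases:}
Bivariate splines; Complex domain; Density estimation; Obstacle problem; Spurious modes.
\end{quotation}

\section{Introduction}

An estimated spatial density is commonly read through its peaks. A peak that is well separated from the others, and that recurs from one sample to the next, is taken as evidence of a local concentration of events. It is therefore important to know when an estimator can produce such a peak by itself.

Irregular domains call for particular care, since smoothing by Euclidean distance carries information across rivers and bays. \citet{Ram} and \citet{Wood} addressed this problem in regression with penalties defined on the domain itself. For densities, \citet{Fer} combined this idea with the penalized likelihood of \citet{Sil82}. \citet{Das} then proposed the bivariate penalized spline over triangulation (BPST) density estimator, which penalizes the squared Hessian of the log-density. In their analysis of vehicle thefts on the two banks of a river, they point out that a high estimate in a neighborhood with no recorded events could damage its reputation. This suggests the question studied here: \emph{can the BPST estimator create a hot spot where there are no data, and if so, where and how large?}

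Existing convergence theory does not reach this question. The results of \citet{Sil82}, \citet{GuQiu}, \citet{HuangSu}, \citet{Fer} and \citet{Das} concern log-densities that are finite and smooth throughout the domain. They rest on a quadratic approximation of the likelihood around the truth, which is unavailable where the true log-density is $-\infty$. Recent work on complex domains treats pointwise minimax rates \citep{BK} and diffusion estimators that respect barriers \citep{Nak}. The tails of log-spline estimates have long been known to need care \citep{KS}, but we know of no earlier limit theorem for a bivariate penalized log-density estimator in an empty region.

This article provides one. Across the edge of the support, the fitted log-density falls with a slope proportional to $(f_0/\lambda_n)^{1/4}$. Beyond the edge, the penalty continues it like a thin elastic plate. The plate may come back up, and then only the term $\int e^g$ in the likelihood stops it. The force needed to stop it appears in the estimate as probability mass. We determine the location and amount of this mass, and give a necessary and sufficient condition for its limit to be nonzero. With the choice $\lambda_n\asymp n^{-2/3}$ from Case~3 of \citet{Das}, the fitted map assigns a constant multiple of $\sqrt n$ events to a place where none can occur. The effect crosses barriers of any width, because the null space of the penalty consists of the affine functions of the surrounding plane.

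Several ingredients are classical. The fourth-root length scale is that of the equivalent kernel of \citet{Sil84}. The plate obstacle problem was studied by \citet{CF}, and exponential nonlinearities are used to enforce obstacles by \citet{Keith}. The failure of positivity for plates on ellipses is due to \citet{Gar}, and our polynomial example follows the approach of \citet{ST}. The proofs use weighted positivity in the spirit of \citet{Maz}, superapproximation \citep{NS} and hole filling \citep{Wid}. The main technical step is a weighted estimate that controls the nonlinear layer at the edge in the presence of sampling and discretization errors. It requires only slightly more than $(\log n)^2$ observations per smoothing window.

Section~\ref{sec:est} introduces the estimator and the limiting plate. Section~\ref{sec:res} states the limit theorems and applies them to several geometries, and Section~\ref{sec:con} discusses their scope. All proofs are in the Appendix.

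\section{Density Estimation over a Domain with an Empty Region}\label{sec:est}

\subsection{Penalized likelihood estimator}

Let $\Omega\subset\mathbb R^2$ be a polygon and $\triangle_n$ a triangulation of it with longest edge $|\triangle_n|$. Write $S=\mathcal S^r_m(\triangle_n)$ for the $C^r$ piecewise polynomials of degree at most $m$, and put
\[
a(v,w)=\int_\Omega\nabla^2v:\nabla^2w=\int_\Omega(v_{11}w_{11}+2v_{12}w_{12}+v_{22}w_{22}).
\]
Let $P_n$ be the empirical measure of the observations $X_1,\dots,X_n$. The BPST estimator is $\hat f_n=\exp(\hat g_n)$, where $\hat g_n$ minimizes
\[
-P_ng+\int_\Omega e^g+\lambda_n\,a(g,g),\qquad g\in S.
\]
It is convenient to work with the bandwidth
\[
h=h_n=(2\lambda_n)^{1/4}.
\]
By strict convexity, $\hat g_n$ is characterized by
\begin{equation}\label{euler}
\int_\Omega e^{\hat g_n}s+h^4a(\hat g_n,s)=P_ns,\qquad s\in S.
\end{equation}
The choice $s=1$ gives $\int_\Omega\hat f_n=1$.

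\subsection{The edge profile and the limiting plate}

Suppose that a system of curves $\Gamma$ divides $\Omega$ into an occupied region $D$ and an empty region $V$. The true density $f_0$ is positive on $D$ and zero on $V$. Put $V^*=\overline V\setminus\Gamma$. This set includes the part of $\partial\Omega$ that borders $V$.

The transition across $\Gamma$ is described by the function $G$ on $\mathbb R$ that minimizes
\begin{equation}\label{profile}
\frac12\int_{\mathbb R}(G'')^2+\int_{-\infty}^0(e^G-1-G)+\int_0^\infty e^G .
\end{equation}
Lemma~\ref{l:profile} shows that $\kappa=-\lim_{y\to\infty}G'(y)$ is a positive, finite, universal constant.

Let $\mathcal A$ be the set of $u\in H^2(V)$ with
\[
u=0,\qquad \partial_\nu u=\kappa f_0^{1/4}\qquad\text{on }\Gamma,
\]
where the normal $\nu$ points into $V$ and $f_0$ on $\Gamma$ means its limit from $D$. No condition is imposed on $\partial\Omega$. Define
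\begin{equation}\label{plate}
u^\circ=\mathop{\rm argmin}_{v\in\mathcal A}\int_V|\nabla^2v|^2,\qquad
u=\mathop{\rm argmin}_{v\in\mathcal A,\ v\ge0}\int_V|\nabla^2v|^2 .
\end{equation}
Thus $u^\circ$ is a plate clamped along $\Gamma$ at a prescribed angle, and $u$ is the same plate with a floor beneath it. The \emph{contact set} is $\cZ=\{x\in V^*:u(x)=0\}$.

Extension by zero identifies the differences of elements of $\mathcal A$ with
\[
\cH=\{v\in H^2(\Omega):v=0\text{ on }D\}.
\]
This is a Hilbert space under $a(\cdot,\cdot)$, so both minimizers in \eqref{plate} exist and are unique.

\section{Theoretical Results}\label{sec:res}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$. We make the following assumptions.

\begin{assump}\label{a1}
The domain $\Omega$ is a bounded connected open polygon with Lipschitz boundary, possibly with holes. The set $\Gamma$ is a nonempty finite disjoint union of smooth simple closed curves in $\Omega$ and smooth simple arcs. Each arc meets $\partial\Omega$ exactly at its two endpoints, transversally and away from the vertices. Moreover, $\Omega\setminus\Gamma$ is the disjoint union of open sets $D$ and $V$, and each curve has $D$ on one side and $V$ on the other.
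\end{assump}

\begin{assump}\label{a2}
The observations are i.i.d.\ with density $f_0=e^{g_0}1_D$, where $g_0\in C^\infty(\mathbb R^2)$.
\end{assump}

\begin{assump}\label{a3}
The integers $r\ge1$ and $m\ge3r+2$ are fixed. For a fixed $\beta$, every triangle of $\triangle_n$ contains a disc of radius $|\triangle_n|/\beta$.
\end{assump}

\begin{assump}\label{a4}
Almost surely, $h\to0$, $nh^2/(\log n)^2\to\infty$ and $|\triangle_n|\sqrt{\log n}/h\to0$.
\end{assump}

Assumptions~\ref{a1} and~\ref{a2} replace the usual lower bound on the density by a jump to zero along $\Gamma$. Assumption~\ref{a3} is the standard setting for BPST. Up to logarithms, Assumption~\ref{a4} says that a smoothing window contains many observations and many triangles. It holds, for example, when $\lambda_n\asymp n^{-2/3}$ and $|\triangle_n|\asymp n^{-1/4}$. Both $\lambda_n$ and $\triangle_n$ may depend on the data, so cross-validation within this range is covered.

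\subsection{Limit of the estimator in the empty region}

The first theorem identifies the limits of both the log-density and the density.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a4}, $u\in C^1(V^*)$, the set $\cZ$ is a compact subset of $V^*$, and there is a unique finite measure $\mu\ge0$ on $\cZ$ such that
\begin{equation}\label{force}
\int_V\nabla^2u:\nabla^2\phi=\int\phi\,d\mu,\qquad\phi\in\cH .
\end{equation}
Almost surely, $\hat g_n$ exists for all large $n$, and
\begin{enumerate}
\item[(i)] $-h\log\hat f_n\to u$ in $C^1(\cK)$ for every compact $\cK\subset V^*$;
\item[(ii)] $h^{-3}\int\phi\hat f_n\to\int\phi\,d\mu$ for every continuous $\phi$ with compact support in $V^*$.
\end{enumerate}
\end{theorem}

We say that the estimator has a \emph{phantom hot spot} if $\mu\ne0$. The next theorem justifies the name and reduces its occurrence to a linear problem.

\begin{theorem}\label{t2}
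Under Assumptions~\ref{a1}--\ref{a4}, $\mu\neq0$ if and only if $u^\circ$ takes a negative value. The following hold almost surely for every compact $\cK\subset V^*$, the inequalities being valid for all large $n$.
\begin{enumerate}
\item[(i)] In all cases $\max_\cK\hat f_n\le Ch$. If $u^\circ>0$ on $V^*$, then $\max_\cK\hat f_n\le e^{-c/h}$.
\item[(ii)] If $\mu\ne0$ and $\cK$ is a neighborhood of $\cZ$ in $\overline\Omega$, then
\[
\int_\cK\hat f_n=\{\mu(\cZ)+o(1)\}(2\lambda_n)^{3/4},
\]
while $\hat f_n\le e^{-c/h}$ on the boundary of $\cK$ relative to $\overline\Omega$. Hence $\hat f_n$ has a local maximum in $\cK$ of height at least $ch^3$, and every path in $\overline\Omega$ from it to an observation passes through a point where $\hat f_n\le e^{-c/h}$.
\item[(iii)] Let $x_*\in\cZ$ be a vertex of $\Omega$ with tangent cone $\mathcal C$, and suppose that $u(x)\ge c|x-x_*|$ near $x_*$. Then
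\[
\frac{\hat f_n(x_*+hy)}{h}\longrightarrow\mu(\{x_*\})\,
\frac{e^{-\nabla u(x_*)\cdot y}}{\int_{\mathcal C}e^{-\nabla u(x_*)\cdot y'}\,dy'},\qquad y\in\mathcal C .
\]
\end{enumerate}
\end{theorem}

\subsection{Domains with and without phantom hot spots}

The one-dimensional analogue of $u^\circ$ is always positive. It is linear beyond the ends of the support, and on a gap it is a cubic that vanishes at both ends with positive inward slopes. In the plane, the sign depends on the geometry.

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1}--\ref{a4}, the following hold.

\smallskip\noindent{\bf Case 1: a straight edge.}
Let $b$ be an affine function whose zero line meets $\Omega$ and avoids its vertices. Let $D$ be a union of components of $\Omega\cap\{b<0\}$, and let $f_0$ be constant on $\Gamma$. There is a phantom hot spot if and only if $D\ne\Omega\cap\{b<0\}$. In particular, every polygon with a nonconvex outer boundary has a subregion whose uniform density produces one.

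\smallskip\noindent{\bf Case 2: a horseshoe.}
Let $\Omega$ have the successive vertices
\[
(0,0),\ (2,0),\ x_*=(3,\tfrac12),\ (2,1),\ (1,1),\ (1,2),\ (5,2),\ (5,3),\ (0,3),
\]
and let $f_0$ be uniform on the part $(3-\delta,5)\times(2,3)$ of the upper arm. For every sufficiently small $\delta>0$, $\mu$ is a positive point mass at the tip $x_*$ of the lower arm, and $\hat f_n(x_*)/h$ converges almost surely to a positive constant.

\smallskip\noindent{\bf Case 3: an enclosed empty region.}
If $V$ is a disc with $\overline V\subset\Omega$, then $u^\circ>0$ in $V$ for every $f_0$. If $V$ is a sufficiently eccentric ellipse with $\overline V\subset\Omega$, then some $f_0$ produces a phantom hot spot.
\end{theorem}

In Case~1, a phantom appears exactly when the empty region bends back across the line on which the data stop. The width of the barrier and the length of the route around it play no role in this criterion. Case~2 shows that the bound $Ch$ in Theorem~\ref{t2} is sharp. For $\lambda_n\asymp n^{-2/3}$, the phantom there has height of order $n^{-1/6}$ and mass of order $n^{-1/2}$. Case~3 shows that every domain, even a convex one, admits a density with a phantom.

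\section{Conclusions and discussions}\label{sec:con}

Restricting a second-order penalty to the domain does not prevent the data on one side of a barrier from creating a peak on the other. The peak is a deterministic feature of the method, and its limiting location is the same for all tuning sequences allowed by Assumption~\ref{a4}. Stability under changes of sample or penalty parameter is therefore not evidence that a hot spot is real. When the support and the density along its edge are known, the sign of the solution of one linear plate problem decides whether a phantom is present.

Our analysis uses the exact integral $\int e^g$, a mesh finer than the bandwidth, and a density that jumps at the edge of its support. We have not treated fixed quadrature rules, coarser meshes, degrees below $3r+2$, or densities that vanish continuously. It would also be useful to know how large a first-order term must be added to the penalty to remove the contact.

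\appendix
\section{Appendix}

Write $\Omega(x,R)=\Omega\cap B(x,R)$. Fix a smooth function $d$ that is negative on $\overline D\setminus\Gamma$, positive on $V^*$, and equal near $\Gamma$ to the signed distance to $\Gamma$, with the arcs slightly prolonged. Fix a nonempty finite set $J\subset\Gamma$ containing $\Gamma\cap\partial\Omega$. By transversality,
\begin{equation}\label{trans}
|d|\asymp\dist(\cdot,\Gamma)\ \text{ on }\overline\Omega,\qquad |d|\ge c\dist(\cdot,J)\ \text{ on }\partial\Omega .
\end{equation}
With $\varphi=e^{g_0/4}d$ we have $\mathcal A=(\kappa\varphi+\cH)|_V$. We also use
\[
\eta=\frac{|\triangle_n|}{h}+\Big(\frac{\log n}{nh^2}\Big)^{1/2},\qquad \eps=\eta\sqrt{\log n},\qquad e_h=\exp(-c_0d_+/h),
\]
\[
[v]=|v|+h|\nabla v|+h^2|\nabla^2v|,\qquad \|v\|_h^2=\int_Dv^2+h^4a(v,v),
\]
where $c_0>0$ is a sufficiently small constant. Assumption~\ref{a4} gives $\eps\to0$. Throughout, $n$ is large.

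\subsection{Technical lemmas}

For a triangle $T$, let $T^*$ be the union of the triangles within distance $C|\triangle_n|$ of $T$. We allow this constant to increase finitely many times.

\begin{lemma}[\citealp{DS}; \citealp{LS}, Chapter 5]\label{l:Q}
Under Assumption~\ref{a3}, there is a linear projector $Q$ of $L^1(\Omega)$ onto $S$ with $\|Qv\|_{L^p(T)}\le C\|v\|_{L^p(T^*)}$ for $1\le p\le\infty$ and all $T\in\triangle_n$.
\end{lemma}

This is the quasi-interpolant associated with a stable local basis of $S$. If $v$ agrees with a spline on $T^*$, then $Qv=v$ on $T$. Polynomial approximation and Markov's inequality give
\begin{equation}\label{Qerr}
\|\nabla^k(v-Qv)\|_{L^p(T)}\le C|\triangle_n|^{j-k}\|\nabla^jv\|_{L^p(T^*)},\qquad0\le k\le j\le3 .
\end{equation}

\begin{lemma}\label{l:P}
There are constants $K>4$ and $R_0>0$ such that the following hold for $v\in H^2(\Omega)$, $x\in\overline\Omega$ and $0<R\le C$.
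\begin{enumerate}
\item[(i)] For some affine $p$, with $U=\Omega(x,R)$ and $U'=\Omega(x,KR)$,
\[
\|v-p\|_{L^\infty(U)}+\|\nabla(v-p)\|_{L^2(U)}\le CR\|\nabla^2v\|_{L^2(U')}.
\]
\item[(ii)] For $R\le R_0$, the same is true with $U=\Omega(x,4R)\setminus\Omega(x,R)$ and $U'=\Omega(x,KR)\setminus\Omega(x,R/K)$. If $x\in\Gamma$ and $v\in\cH$, one may take $p=0$.
\item[(iii)] If $x\in\overline D$, then
\[
\|v\|_{L^\infty(\Omega(x,R))}+\|\nabla v\|_{L^2(\Omega(x,R))}\le CR^{-2}\int_{D\cap B(x,R)}|v|+CR\|\nabla^2v\|_{L^2(\Omega(x,KR))}.
\]
\item[(iv)] If a positive weight satisfies
\begin{equation}\label{temp}
\omega(x)\le C\omega(y)(1+|x-y|/h)^4,\qquad x,y\in\overline\Omega,
\end{equation}
then $\int_\Omega\omega e_h[v]^2\le C\big(\int_D\omega v^2+h^4\int_\Omega\omega|\nabla^2v|^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the scaled Sobolev--Poincar\'e inequality on a Lipschitz domain. An affine function is controlled on a ball by its mean absolute value on any subset of proportional area. Since $|D\cap B(x,R)|\ge cR^2$ for $x\in\overline D$, this gives (iii). For (ii), apply (i) along chains of boundedly many overlapping balls of radius $cR$ in the enlarged annulus. Such chains exist because $\Omega$ is locally a bi-Lipschitz image of a plane or half-plane. If $x\in\Gamma$, then $D$ occupies a fixed proportion of the annulus, which allows $p=0$.

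For (iv), let $R=2^jh$. Cover $\Omega\cap\{d\le R\}$ by balls of radius $CR$ centered in $\overline D$, whose $K$-fold enlargements have bounded overlap. By (iii) and \eqref{temp}, $\int_{\{d\le R\}}\omega[v]^2$ is at most $C2^{8j}$ times the right side in (iv). The factor $e_h$ makes these bounds summable over $j\ge0$.
\end{proof}

\begin{lemma}\label{l:profile}
The functional \eqref{profile} has a unique minimizer $G\in H^2_{\rm loc}(\mathbb R)$. It satisfies $G''''+e^G=1_{\{y<0\}}$. For some $\kappa\in(0,\infty)$, the function $G(y)+\kappa y_+$ is bounded and
\[
|G'(y)+\kappa1_{\{y>0\}}|+|G''(y)|+|G'''(y)|+|G''''(y)|\le Ce^{-c|y|}.
\]
\end{lemma}

\begin{proof}
The functional is nonnegative, strictly convex and finite somewhere. It controls $\|G''\|_2$ and $\int_{-1}^0|G|$. Weak compactness in $H^2_{\rm loc}$ and Fatou's lemma give the minimizer, and the stated equation is its Euler equation.

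As $y\to-\infty$, the contribution of $(y-1,y)$ to \eqref{profile} tends to zero, so $\|G\|_{H^2(y-1,y)}\to0$. By the equation, $(G,G',G'',G''')\to0$. This equilibrium is hyperbolic, since its eigenvalues solve $\xi^4=-1$. The convergence is therefore exponential.

On $(0,\infty)$ we have $G''''=-e^G\in L^1$ and $G''\in L^2$. Hence $G'''(y)=\int_y^\infty e^G>0$, and $G''$ increases to zero. Thus $G$ is concave there, and integrability of $e^G$ forces $G(y)\le C-cy$. Successive integrations from $+\infty$ give the remaining bounds, with $\kappa\ge c$.
\end{proof}

The next lemma is the hole-filling argument of \citet{Wid}. Given $x$ and $v$, put $\mathsf e(R)=\int_{\Omega(x,R)}|\nabla^2v|^2$ and
\[
\mathsf d(R)=\mathsf e(KR)-\mathsf e(R/K),\qquad \phi_R=\xi_R(v-p).
\]
Here $p$ comes from Lemma~\ref{l:P}(ii), and $0\le\xi_R\le1$ is a standard cutoff equal to one on $B(x,2R)$ and zero outside $B(x,3R)$.

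\begin{lemma}\label{l:hole}
Fix $R_2\le R_0$ and suppose that $\mathsf e(4KR_2)\le C$. Then $\|\phi_R\|_\infty+R\|\nabla^2\phi_R\|_2\le CR$ for $R\le R_2$. If also $a(v,\phi_R)\le C\{R+\mathsf d(R)\}$ for $R_1<R\le R_2$, then $\mathsf e(R)\le CR^{2\alpha}$ in this range, where $C$ and $\alpha\in(0,1)$ do not depend on $R_1\geq0$.
\end{lemma}

\begin{proof}
The first claim follows by comparing the affine functions in parts (i) and (ii) of Lemma~\ref{l:P} on the annulus. Part (ii) also gives $a(v,\phi_R)\ge\mathsf e(R)-C\mathsf d(R)$. Hence $(1+C)\mathsf e(R/K)\le C\mathsf e(KR)+CR$, and iteration proves the second claim.
\end{proof}

\subsection{Lemmas providing weighted estimates}\label{s:weights}

An unweighted energy estimate would accumulate the noise from all smoothing windows. We use weights that are small on $D$ and along $\Gamma$, except near $J$ and near one chosen point $z\in\overline\Omega$.

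Let $L\ge1$ be a constant to be fixed in Lemma~\ref{l:main}, and put $H=Lh$. Until then, constants do not depend on $L$ or $z$, although the required size of $n$ may depend on $L$. Define
\[
\rho(x)^{-2}=\frac1{|x-z|^2+H^2}+\sum_{y\in J}\frac1{|x-y|^2+H^2},\qquad \ell=\eps\rho .
\]
Then $\rho\asymp H+\dist(\cdot,J\cup\{z\})$ and $|\nabla^k\rho|\le C\rho^{1-k}$. Let $\Sigma(y)=1+y$ for $y\ge0$ and $\Sigma(y)=(1-y+y^2)^{-1}$ for $y<0$. This function is $C^{2,1}$, and $|\Sigma^{(k)}|\le C\Sigma$ for $k\le3$. Set
\[
t=\frac{H\Sigma(d/H)}{\ell}+\Big(\frac H\rho\Big)^3,\qquad F(t)=1-(1-t)_+^3,\qquad\omega=\omega_z=F(t),
\]
and $\tau(t)=-F''(t)=6(1-t)_+$. Since $\min(t,1)\le F(t)\le3\min(t,1)$, the weight satisfies \eqref{temp}, and
\begin{equation}\label{w1}
|\nabla^k\omega|\le C\omega H^{-k}\ \ (k\le3),\qquad\omega\ge\tfrac13\ \text{ on }\Omega(z,H),\qquad\omega=1\ \text{ on }\{d\ge C\eps\}.
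\end{equation}
Moreover,
\begin{equation}\label{w2}
\int_\Omega\omega e_h\le CH^2\eps^{-1}\log n .
\end{equation}
To see this, note that $\int(H/\rho)^3\le CH^2$. Near $\Gamma$, the integral of $1/\rho$ along each level curve of $d$ is at most $C\log(1/h)\le C\log n$, and the integral of $H\Sigma(d/H)e_h$ in the normal direction is at most $CH^2$. Away from $\Gamma$, the latter function is $O(H^3)$.

Next consider the layer $W=\{x\in\overline\Omega:d>0,\ t<2\}$. For $x\in W$ we have $H+d(x)<2\eps\rho(x)$, so $\dist(x,J)\ge\rho(x)/2$. By \eqref{trans}, the ball $B(x,10\ell(x))$ does not meet $\partial\Omega$. On the part of this ball where $d\ge0$, we have $\ell=\ell(x)\{1+O(\eps)\}$, $|\nabla d|=1$, and
\[
\nabla t=\ell^{-1}\{\nabla d+O(\eps)\},\qquad|\nabla^kt|\le C\eps\ell^{-k}\quad(k=2,3).
\]
Since $F'\le\tau$, and $\ell^{-1}\le t/H\le2\omega/H$ on $W$, it follows that on $W$
\begin{equation}\label{w3}
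\nabla^2\omega=-\tau(t)\ell^{-2}\{\nabla d\otimes\nabla d+O(\eps)\},\qquad
|\nabla^k\omega|\le C\ell^{-k}\le C\omega H^{-1}\ell^{1-k}\quad(1\le k\le3).
\end{equation}
It also follows that $W$ is a disjoint union of normal segments starting on $\Gamma$. Along each of them, $t$ increases from some $t_0>0$ to $2$. The function $\ell$, the product $\ell\,\partial t/\partial d$ and the Jacobian of normal coordinates are constant along the segment up to factors $1+O(\eps)$, the last two constants being one.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $w\in H^2(\Omega)$, put $\psi=\chi(d/h)w$ and
\[
E=\int_\Omega\omega|\nabla^2w|^2,\quad A=\int_W\tau(t)\ell^{-2}|\nabla\psi|^2,\quad M_z^2=h^4(E+A),\quad N_z^2=M_z^2+\int_D\omega w^2 .
\]
The quantity $N(w)=\sup_{z\in\overline\Omega}N_z$ is a norm. By Lemma~\ref{l:P}(iv),
\begin{equation}\label{near}
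\int_\Omega\omega e_h[w]^2\le CN_z^2 .
\end{equation}

\begin{lemma}\label{l:coer}
For every $w\in H^2(\Omega)$,
\begin{gather}
h^4a(w,\omega w)\ge\tfrac1{10}M_z^2-CL^{-1}N_z^2,\label{coer}\\
h^4\int_{W\cap\{d>2h\}}(\ell^{-2}|\nabla w|^2+\ell^{-4}w^2)\le CN_z^2,\qquad\|\omega w\|_h\le CN_z .\label{hardy}
\end{gather}
\end{lemma}

\begin{proof}
The product rule gives
\[
a(w,\omega w)=E+\int\nabla\omega\cdot\nabla|\nabla w|^2+\int w\,\nabla^2\omega:\nabla^2w .
\]
Replace $|\nabla w|^2$ by $|\nabla\psi|^2$ in the first integral, and the undifferentiated $w$ by $\psi$ in the second. The changes are confined to $\{d<2h\}$, and by \eqref{w1} and \eqref{near} they amount to $O(L^{-1}h^{-4}N_z^2)$. The field $|\nabla\psi|^2\nabla\omega$ has compact support in $W$, so the first integral becomes $-\int\Delta\omega|\nabla\psi|^2$. By \eqref{w3} and the Cauchy--Schwarz inequality,
\begin{equation}\label{pre}
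a(w,\omega w)\ge E+(1-C\eps)A-(1+C\eps)E^{1/2}\Big(\int_W\frac{\tau^2\psi^2}{F\ell^4}\Big)^{1/2}-CL^{-1}h^{-4}N_z^2 .
\end{equation}
On each normal segment use $t$ as the variable, and extend $\psi$ by zero to $[0,t_0]$. As $\tau$ decreases, $\tau(t)\psi(t)^2\le t\int_0^1\tau\psi'^2$ for $t\le1$. As $F(t)\ge t$ there and $\int_0^1\tau=3$,
\[
\int_0^1\frac{\tau^2\psi^2}{F}\le3\int_0^1\tau\psi'^2 .
\]
The integral in \eqref{pre} is thus at most $(3+C\eps)A$. Now $\sqrt{3AE}\le\frac{\sqrt3}2(A+E)$ and $1-\frac{\sqrt3}2>\frac1{10}$, which proves \eqref{coer}.

Every $\xi\in H^1(0,2)$ satisfies $\int_0^2\xi^2\le C\int_0^2(\tau\xi^2+F\xi'^2)$, because $\tau\ge c$ on $[0,\frac34]$ and $F\ge c$ on $[\frac12,2]$. Apply this to the components of $\nabla\psi$ on each segment, and use $\int_0^2\psi^2\le C\int_0^2\psi'^2$. With \eqref{near}, this gives
\[
\int_W(\ell^{-2}|\nabla\psi|^2+\ell^{-4}\psi^2)\le CA+C\int_W\omega|\nabla^2\psi|^2\le Ch^{-4}N_z^2,
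\]
and hence the first part of \eqref{hardy}. For the second, use $[\omega w]\le C\omega[w]$ on $\{d\le2h\}$, use \eqref{w3} and the first part on $W\cap\{d>2h\}$, and note that $\omega=1$ elsewhere.
\end{proof}

The function $\omega w$ is not a spline. The next lemma bounds the cost of projecting it.

\begin{lemma}\label{l:super}
Let $w\in S$ and $\zeta=Q(\omega w)-\omega w$. Then
\[
\int_\Omega\omega^{-1}[\zeta]^2\le C\eta^2N_z^2,\qquad|\zeta|\le C\eta^2H^{-1}N(w)\,\omega .
\]
\end{lemma}

\begin{proof}
Put
\[
\Phi=h^2|\nabla^2w|+[w]1_{\{d\le3h\}}+h^2(\ell^{-1}|\nabla w|+\ell^{-2}|w|)1_{W\cap\{d>2h\}}.
\]
By \eqref{near} and \eqref{hardy}, $\int\omega\Phi^2\le CN_z^2$. Also $\|\Phi\|_{L^2(T^*)}\le CN(w)$ for every $T$. For the first two terms of $\Phi$ this follows by using the weight centered at a point of $T$, and for the third it follows from \eqref{hardy}.

If $\omega=1$ on $T^*$, then $\zeta=0$ on $T$. Otherwise fix $x_T\in T$. Since $|\triangle_n|=o(h)$ and $|\nabla t|\le Ct/H$, either $T^*\subset\{d\le3h\}$ or $T^*\subset W\cap\{d>2h\}$. Let $l=h$ in the first case and $l=\ell(x_T)$ in the second. In both cases $|\nabla^k\omega|\le C\omega_TH^{-1}l^{1-k}$ on $T^*$ for $1\le k\le3$, where $\omega_T=\omega(x_T)$. Let $p$ be the linear Taylor polynomial of $w$ at $x_T$. Since $Q$ fixes $w-p$,
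\[
\zeta=(Q-I)\{(\omega-\omega_T)(w-p)\}+(Q-I)(\omega p).
\]
Apply \eqref{Qerr} in the supremum norm, with $j=2$ for the first term and $j=3$ for the second. On $T$ this gives
\[
\sum_{k=0}^2|\triangle_n|^{k-2}|\nabla^k\zeta|
\le\frac{C|\triangle_n|\omega_T}{H}\sum_{k=0}^2l^{k-2}\|\nabla^kw\|_{L^\infty(T^*)}
\le\frac{C\omega_T}{Hh^2}\|\Phi\|_{L^2(T^*)},
\]
where the last step is the inverse inequality for polynomials. The term $k=0$ yields the pointwise claim. Also $[\zeta]\le C\omega_TH^{-1}\|\Phi\|_{L^2(T^*)}$ on $T$. Squaring, dividing by $\omega$ and integrating over all triangles yields the other claim.
\end{proof}

\subsection{Validation of the edge approximation}

We compare $\hat g_n$ with $\bar g=Qg_*$, where $g_*=g_0+G(\varphi/h)$. Lemma~\ref{l:profile} gives $e^{g_*}\le Ce_h$ and $|\nabla^3g_*|\le C(h^{-3}e^{-c|d|/h}+h^{-1})$. By \eqref{Qerr},
\begin{equation}\label{gbar}
|\bar g-g_*|\le C\eta^3,\qquad|\nabla^2(\bar g-g_*)|\le C(\eta h^{-2}e_h+1).
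\end{equation}
In particular, $\bar g\le C$ on $\Omega$ and $\bar g\ge-C$ on $D$. Define the residual
\[
\cR(v)=P_nv-\int_\Omega e^{\bar g}v-h^4a(\bar g,v).
\]

\begin{lemma}\label{l:res}
Almost surely, for all large $n$, all $z\in\overline\Omega$ and all $v\in H^2(\Omega)$,
\[
|\cR(v)|\le Ch\|v\|_h+CH\eps^{1/2}\Big(\int_\Omega\omega^{-1}e_h[v]^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{The profile.} Uniformly on $\Omega$,
\[
h^4\nabla^2g_*=\mathbf M+O(h^3),\qquad\mathbf M=h^2G''(\varphi/h)\nabla\varphi\otimes\nabla\varphi .
\]
Since $|\nabla\varphi|^4=e^{g_0}+O(|d|)$, Lemma~\ref{l:profile} gives
\[
\operatorname{div}\operatorname{div}\mathbf M=e^{g_0}G''''(\varphi/h)+O(he^{-c|d|/h})=f_0-e^{g_*}+O(he^{-c|d|/h}).
\]
Two integrations by parts yield
\[
\Big|\int(f_0-e^{g_*})v-h^4a(g_*,v)\Big|\le Ch^3\!\int|\nabla^2v|+Ch\!\int e_h|v|+C\!\int_{\partial\Omega}e^{-c|d|/h}(h|v|+h^2|\nabla v|).
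\]
By \eqref{trans} and the trace inequality for $W^{1,1}(\Omega)$, the last term is at most
\[
C\int_\Omega e^{-c\dist(\cdot,J)/h}[v]\le Ch\Big(\int_\Omega e_h[v]^2\Big)^{1/2}.
\]
By Lemma~\ref{l:P}(iv) with weight one, all three terms are at most $Ch\|v\|_h$.

\emph{Discretization.} By \eqref{gbar}, replacing $g_*$ by $\bar g$ adds at most $Ch\|v\|_h+C\eta\int e_h[v]$. The second term is bounded by
\begin{equation}\label{common}
C\eta\Big(\int\omega e_h\Big)^{1/2}\Big(\int\omega^{-1}e_h[v]^2\Big)^{1/2}.
\end{equation}

\emph{Sampling.} Let $P$ be the law of $X_1$. For each dyadic $b\le1$ with $nb^2\ge\log n$, partition $D$ into measurable sets $D_j\subset B(x_j,b)$, where the points $x_j\in D$ are $b$-separated. Put
\[
|v|_j^2=b^{-2}\int_{\Omega(x_j,Kb)}(v^2+b^4|\nabla^2v|^2).
\]
By Lemma~\ref{l:P}(iii), the functionals $v\mapsto1_{D_j}(X_i)v(X_i)$ are i.i.d.\ elements of the Hilbert space dual to $|\cdot|_j$, with norm at most $C$ and second moment at most $Cb^2$. Independent centered Hilbert space vectors with $\|\xi_i\|\le B$ and $\sum{\rm E}\|\xi_i\|^2\le\sigma^2$ satisfy
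\[
\Pr\big(\|\textstyle\sum\xi_i\|\ge y\big)\le2\exp\{-y^2/(2\sigma^2+2By/3)\}
\]
\citep{Pin}. Hence, outside an event of probability $2n^{-3}$,
\[
|(P_n-P)(1_{D_j}v)|\le Cb\,(\log n/n)^{1/2}|v|_j\qquad\text{for all }v .
\]
There are $O(n)$ pairs $(b,j)$. By the Borel--Cantelli lemma, almost surely all these inequalities hold for large $n$. Choose $b\in(h/2,h]$. Then $|(P_n-P)v|\le C\eta\sum_jh^2|v|_j$. The Cauchy--Schwarz inequality with weights $\omega(x_j)$, together with \eqref{temp}, bounds this by \eqref{common}.

Finally, \eqref{w2} gives $\eta^2\int\omega e_h\le CH^2\eps$.
\end{proof}

From now on we fix a sample sequence for which Assumption~\ref{a4} and Lemma~\ref{l:res} hold.

\begin{lemma}\label{l:main}
If $L$ is a sufficiently large constant, then for all large $n$ the estimator exists and $N(\hat g_n-\bar g)\le Lh$.
\end{lemma}

\begin{proof}
For $0\le\theta\le1$ consider the equation for $w\in S$
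\begin{equation}\label{homo}
\int_\Omega e^{\bar g}(e^w-1)s+h^4a(w,s)=\theta\cR(s),\qquad s\in S .
\end{equation}
At $\theta=0$ it is solved by $w=0$, and at $\theta=1$ it is \eqref{euler} for $\bar g+w$. We show that any solution with $N(w)\le Lh$ satisfies $N(w)\le Lh/2$. This suffices. The set of $\theta$ admitting a solution with $N(w)\le Lh$ is closed because $S$ is finite dimensional. It is then also open by the implicit function theorem, since the derivative of the left side is positive definite.

Fix $z$ and take $s=Q(\omega w)=\omega w+\zeta$. Lemma~\ref{l:super} gives $|\zeta|\le\omega$ for large $n$. Where $|\zeta|\le\omega|w|/2$, we have $(e^w-1)s\ge\frac12\omega(e^w-1)w$. Elsewhere $|w|<2|\zeta|/\omega\le2$, and both sides of this inequality are $O(\zeta^2/\omega)$. Using the bounds on $\bar g$, we obtain
\[
\int_\Omega e^{\bar g}(e^w-1)s\ge cY_z-C\eta^2N_z^2,\qquad Y_z=\int_D\omega\min(|w|,w^2).
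\]
Lemmas~\ref{l:coer} and~\ref{l:super} give
\[
h^4a(w,s)\ge\tfrac1{10}M_z^2-C(L^{-1}+\eta)N_z^2 .
\]
With \eqref{near}, they also give $\|s\|_h^2+\int\omega^{-1}e_h[s]^2\le CN_z^2$. Lemma~\ref{l:res} therefore yields $|\cR(s)|\le C(1+L\eps^{1/2})hN_z$. For large $n$ and every $z$, we conclude that
\begin{equation}\label{MY}
M_z^2+Y_z\le ChN_z+CL^{-1}N_z^2\le CLh^2 .
\end{equation}

It remains to pass from $Y_z$ to $\int_D\omega w^2$. For $z\in\overline D$, apply Lemma~\ref{l:P}(iii) at $z$ with $R=L^{1/6}h$. If $L$ is large, then $KR\le H$, so $\omega_z\ge1/3$ on $\Omega(z,KR)$. Since $|w|\le1+\min(|w|,w^2)$,
\[
|w(z)|\le C\big(1+R^{-2}Y_z+Rh^{-2}M_z\big)\le CL^{2/3}.
\]
Thus $w^2\le CL^{2/3}\min(|w|,w^2)$ throughout $D$. By \eqref{MY}, $N_z^2\le CL^{5/3}h^2$ for all $z\in\overline\Omega$. The constant does not depend on $L$, so $N(w)\le Lh/2$ when $L$ is large.
\end{proof}

\subsection{Proof of Theorems \ref{t1}--\ref{t3}}

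\begin{proof}[Proof of Theorem~\ref{t1}]
Fix $L$ as in Lemma~\ref{l:main} and fix $z\in J$. Put
\[
u_n=-h\hat g_n,\qquad d\mu_n=h^{-3}\hat f_n\,dx,\qquad v_n=-h\,\omega(\hat g_n-\bar g).
\]

\emph{Step 1: compactness.} By Lemma~\ref{l:main} and \eqref{hardy}, $a(v_n,v_n)\le C$ and $\int_Dv_n^2\le Ch^4$. Every subsequence therefore has a further subsequence along which $v_n$ converges weakly in $H^2(\Omega)$, and uniformly, to some $v\in\cH$. Fix $\delta>0$. On $\{d>\delta\}$ we have $u_n=-h\bar g+v_n$ for large $n$, by \eqref{w1}. Lemma~\ref{l:profile}, \eqref{Qerr} and \eqref{gbar} show that $-h\bar g\to\kappa\varphi$ there in $W^{2,\infty}$. Hence
\[
u_n\to\tilde u:=\kappa\varphi+v
\]
weakly in $H^2$ and uniformly on each set $\{d>\delta\}$.

\emph{Step 2: the limiting measure.} All observations lie in $D$, so \eqref{euler} gives
\begin{equation}\label{void}
a(u_n,s)=\int s\,d\mu_n,\qquad s\in S\cap\cH .
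\end{equation}
Let $\phi\in C^\infty(\overline\Omega)$ have compact support in $V^*$, and take $s=Q\phi$. We have $Q\phi\to\phi$ in $H^2$, $\|Q\phi-\phi\|_\infty\le C|\triangle_n|^3$ and $\mu_n(\Omega)=h^{-3}$. Therefore
\[
\int\phi\,d\mu_n=a(u_n,Q\phi)+O(\eta^3)\longrightarrow a(\tilde u,\phi).
\]
Thus the $\mu_n$ are bounded on compact subsets of $V^*$ and converge vaguely there to a measure $\mu\ge0$. By density, $a(\tilde u,\phi)=\int\phi\,d\mu$ for all $\phi\in H^2(\Omega)$ with compact support in $V^*$.

The density of $\mu_n$ is $h^{-3}e^{-u_n/h}$. If $\tilde u$ were negative at a point of $V^*$, the mass near that point would diverge. If $\tilde u$ is positive at a point, the mass near it tends to zero. So $\tilde u\ge0$ on $V^*$, and $\mu$ is carried by $\{\tilde u=0\}$.

\emph{Step 3: identification.} Put $\chi_\delta=\chi(d/\delta)$. For $\phi\in\cH$, Lemma~\ref{l:P}(iii) and a covering of $\Gamma$ give
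\[
\int_{\{d<2\delta\}}(\delta^{-4}\phi^2+\delta^{-2}|\nabla\phi|^2)\le C\int_{\{0<d<C\delta\}}|\nabla^2\phi|^2\longrightarrow0\qquad(\delta\to0).
\]
Hence $\chi_\delta\phi\to\phi$ in $H^2$. For any nonnegative $u'\in\mathcal A$,
\[
a(\tilde u,u'-\tilde u)=\lim_{\delta\to0}\int\chi_\delta(u'-\tilde u)\,d\mu=\lim_{\delta\to0}\int\chi_\delta u'\,d\mu\ge0 .
\]
This is the variational inequality for \eqref{plate}, so $\tilde u=u$ on $V$. The limits $u$ and $\mu$ do not depend on the subsequence, so the whole sequence converges. This proves (ii), and (i) in the uniform norm.

\emph{Step 4: no contact near $\Gamma$.} Let $x\in\Gamma$, and apply Lemma~\ref{l:hole} to $v$ with $p=0$. The function $u-\phi_R=(1-\xi_R)u+\xi_R\kappa\varphi$ is a nonnegative element of $\mathcal A$. Hence $a(u,\phi_R)\le0$, and
\[
a(v,\phi_R)\le-\kappa\,a(\varphi,\phi_R)\le CR\|\nabla^2\phi_R\|_2\le CR .
\]
So $\mathsf e(R)\le CR^{2\alpha}$, and Lemma~\ref{l:P}(iii) gives $|v|\le Cd^{1+\alpha}$ on $V$. Consequently $u\ge cd$ in $V$ near $\Gamma$. It follows that $\cZ$ is compact in $V^*$ and that $\mu$ is finite. The approximation in Step~3 now gives \eqref{force}.

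\emph{Step 5: convergence of gradients.} Let $x$ range over a compact subset of $V^*$. Apply Lemma~\ref{l:hole} to $u_n$, with $R_2$ small and $R_1$ a large multiple of $|\triangle_n|$. Since $u_n-p\in S$, the function $Q\phi_R-\phi_R$ vanishes except within $C|\triangle_n|$ of $\{2R\le|y-x|\le3R\}$. By \eqref{Qerr} and Lemma~\ref{l:P}(ii), $|a(u_n,Q\phi_R-\phi_R)|\le C\mathsf d(R)$. By \eqref{void} and the local bound on $\mu_n$,
\[
a(u_n,Q\phi_R)\le C\|\phi_R\|_\infty\le CR .
\]
Thus $\mathsf e(R)\le CR^{2\alpha}$ for $R_1<R\le R_2$. For $R\le R_1$, the inverse inequality gives $\mathsf e(R)\le C(R/R_1)^2\mathsf e(2R_1)\le CR^{2\alpha}$. By Morrey's Dirichlet growth theorem, the $\nabla u_n$ are bounded in $C^\alpha$ on compact subsets of $V^*$. The Arzel\`a--Ascoli theorem gives $u\in C^1(V^*)$ and completes (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
If $u^\circ\ge0$, then $u=u^\circ$ and $\mu=0$. Conversely, if $\mu=0$, then \eqref{force} gives $u^\circ=u\ge0$.

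By Theorem~\ref{t1}(i), $|\nabla\hat g_n|\le C/h$ near $\cK$. For $x\in\cK$ it follows that
\[
h^2\hat f_n(x)\le C\int_{\Omega(x,h)}\hat f_n\le Ch^3 .
\]
The same theorem gives $\hat f_n\le e^{-c/h}$ on every compact subset of $V^*\setminus\cZ$. Together with Theorem~\ref{t1}(ii), these facts prove (i) and (ii).

In (iii), the hypothesis implies $\nabla u(x_*)\cdot y\ge c|y|$ on $\mathcal C$. By $C^1$ convergence,
\[
\hat g_n(x_*+hy)-\hat g_n(x_*)\to-\nabla u(x_*)\cdot y,
\]
and the left side is at most $-c|y|/2$ when $h|y|\le R$, for a small fixed $R$. Dominated convergence gives
\[
\mu_n(\Omega(x_*,R))=h^{-1}\hat f_n(x_*)\Big\{\int_{\mathcal C}e^{-\nabla u(x_*)\cdot y}\,dy+o(1)\Big\}.
\]
The left side tends to $\mu(\{x_*\})$, because $x_*$ is isolated in $\cZ$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{Case 1.} A positive multiple of $b$ belongs to $\mathcal A$ and has zero energy, so it equals $u^\circ$. It is negative somewhere in $V$ exactly when $D$ omits a component of $\Omega\cap\{b<0\}$.

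If the outer boundary is not convex, some edge of the convex hull contains a point $y\notin\overline\Omega$. Both endpoints of that edge belong to $\overline\Omega$. Move the line of the edge slightly inward, avoiding the vertices. A fixed disc around $y$ is disjoint from $\overline\Omega$ and cuts the resulting thin strip in two. The part of $\Omega$ in the strip is therefore disconnected, and we take $D$ to be one of its components.

\emph{Case 2.} Here $u^\circ=\kappa'b$, with $b=3-\delta-x_1$ and $\kappa'=\kappa(2+\delta)^{-1/4}$. Define $\gamma\in\cH$ by $a(\gamma,\phi)=\phi(x_*)$ for all $\phi\in\cH$. All constants below are uniform in $0<\delta\le1/2$. We have
\[
\gamma(x_*)=a(\gamma,\gamma)=\sup_{0\ne\phi\in\cH}\frac{\phi(x_*)^2}{a(\phi,\phi)}\asymp1 .
\]
At points of $\Gamma$ and at points near $x_*$, the functions $\phi_R$ built from $\gamma$ lie in $\cH$, and $a(\gamma,\phi_R)\le\|\phi_R\|_\infty\le CR$. Lemma~\ref{l:hole} applies. As in Steps~4 and~5 above, it gives
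\[
|\gamma|\le Cb\ \text{ on }\overline V\cap\{x_2\ge2\},\qquad
|\gamma(x)-\gamma(x_*)|\le C|x-x_*|\le C(3-x_1)\ \text{ on }\overline V\cap\{x_2<2\}.
\]
Put $U=\kappa'\{b+\delta\gamma/\gamma(x_*)\}\in\mathcal A$, so that $U(x_*)=0$. For small $\delta$, we have $U\ge cb$ on the first set and $U\ge c|x-x_*|$ on the second. Moreover,
\[
a(U,\phi)=\frac{\kappa'\delta}{\gamma(x_*)}\,\phi(x_*),\qquad\phi\in\cH .
\]
Thus $U$ satisfies the variational inequality, $u=U$, and $\mu$ is a positive point mass at $x_*$. Theorem~\ref{t2}(iii) gives the limit of $\hat f_n(x_*)/h$.

\emph{Case 3.} When $\overline V\subset\Omega$, the function $u^\circ$ is the biharmonic function with the prescribed values and normal derivatives on $\partial V$. Its sign is unchanged if we apply a similarity to $V$ or multiply the data by a positive constant.

For the unit disc, $u^\circ=\frac12(1-|x|^2)\Psi$, where $\Psi$ is the harmonic extension of $\kappa f_0^{1/4}$. This is positive.

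For the ellipse $\{q>0\}$, where $q=1-kx_1^2-x_2^2$, consider
\[
U=qx_1^4+q^2(A_0+A_1x_1^2+A_2x_2^2).
\]
Expanding $\Delta^2U$ shows that it vanishes if and only if
\begin{align*}
(15k^2+4k+1)A_1+2k(k+1)A_2&=15k+2,\\
2(k+1)A_1+(k^2+4k+15)A_2&=1,\\
(3k^2+2k+3)A_0&=(6k+2)A_1+(2k+6)A_2-3 .
\end{align*}
At $k=0$ this system is nonsingular, with solution $(A_0,A_1,A_2)=(-\frac1{15},2,-\frac15)$. Hence $A_0<0$ for all small $k>0$. Choose $0<\delta<-A_0$. The biharmonic function $U+\delta q$ is negative at the origin and vanishes on the boundary of the ellipse. Its inward normal derivative there is $(x_1^4+\delta)|\nabla q|>0$. Take $f_0$ on $\Gamma$ proportional to the fourth power of this derivative, extend $g_0$ smoothly, and normalize. Then $u^\circ$ is a positive multiple of $U+\delta q$, and Theorem~\ref{t2} gives $\mu\ne0$.
\end{proof}

\end{document}
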